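# Each Spike Halves the Digits: Sensitivity and Simulation Cost of Event SDEs with Hard Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holberg and Salvi obtained pathwise gradients for stochastic differential equations with events, assuming that the reset commutes with the noise. We determine what happens without this assumption, for instance when a noisy neuron is reset to a fixed potential. For a driver of roughness $H$ and non-degenerate resets, the $n$-th event time has Hölder exponent exactly $H^{n-1}$ in the initial condition. For Brownian noise, its gradient is replaced by an iterated Brownian motion. We then find the cost of simulating one such neuron along a given noise path. Computing its $n$-th spike to accuracy $\eta$ takes $(\Theta(1)/\eta)^{2^{n-1}}$ evaluations of the Brownian motion, uniformly in $n$ and even for adaptive algorithms. Without a refractory period, the best algorithm using $M$ evaluations or linear measurements miscounts the spikes in a fixed time interval with probability $(\log M)^{-(1+o(1))\log_2\log\log M}$. Thus a standard neuron model with smooth coefficients and additive noise admits no polynomial rate of strong approximation.

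## 1 Introduction

Consider the stochastic leaky integrate-and-fire neuron with random firing,

$$dv_t=\mu(i-v_t)\,dt+\sigma\,dB_t,\qquad ds_t=\lambda(v_t)\,dt,\tag{1}$$

where $\mu,\sigma>0$, $i\in\mathbb R$ and $(v_0,s_0)=(0,-\theta_1)$. The $k$-th spike occurs at the time $\tau_k$ when $s$ reaches $0$, after which $s$ restarts at $-\theta_{k+1}$. The thresholds are $\theta_k=\alpha-\log u_k$, where the $u_k$ are uniform on $(0,1)$, independent of each other and of $B$. The constant $\alpha\ge0$ models refractoriness.

Holberg and Salvi [11] treat (1) as an *Event SDE*. They prove that spike times are differentiable if each spike subtracts a constant from $v$. They also observe that the familiar *hard reset* $v\mapsto0$ violates one of their hypotheses, a commutation relation between reset and noise. We ask what takes the place of the gradient in that case, and whether the spike train can still be computed from the noise.

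The mechanism is simple. A hard reset erases all the noise received before the spike. Delaying a spike by $\delta$ therefore changes the potential by about $\sqrt\delta$, which moves the next spike by about $\sqrt\delta$. An ordinary chaotic system loses a fixed number of digits per step, whereas this one loses half of them.

### 1.1 Contributions

For general Event SDEs, including those driven by rough signals, we find the exact Hölder exponents of event times and trajectories (Theorem 3.1). In particular, the commutation hypothesis of [11] is necessary. For Brownian noise we identify the scaling limit of a perturbation (Theorem 3.2).

For the neuron (1), we prove that digits are halved with constants independent of the number of spikes (Theorem 4.1). This uniformity leads to our main results, which are matching upper and lower bounds on the cost of computing spike times (Theorem 4.2) and spike counts (Theorem 4.3). The lower bounds hold for all adaptive, randomised algorithms.

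## 2 Related work

**Differential equations with events.** For ODEs, derivatives of event times follow from the implicit function theorem [2, 16]. The closest result to ours is [11, Theorem 3.2], which extends these formulas to SDEs under sufficient conditions. It does not describe what happens when the conditions fail. Small-noise fluctuations of a system with state-dependent impulses are studied in [13]. Our noise level is fixed.

**Roughness and iterated processes.** Our pathwise lower bounds use the Hölder roughness of Hairer and Pillai [9]. Compositions of independent Brownian motions were studied by Burdzy [1] and, at arbitrary depth, by Curien and Konstantopoulos [4]. Here they arise from an equation driven by a single Brownian motion.

**Lower bounds for strong approximation.** Smooth SDEs can defeat the Euler scheme [8], all methods using fixed evaluations of the noise [12], and adaptive methods [17], even in dimension one [18]. These equations are constructed for the purpose. Hefter and Jentzen [10] sought slow convergence in a model from applications and found it in the Cox–Ingersoll–Ross process. Their bound is polynomial and concerns equidistant evaluations. Theorem 4.3 gives a sharp sub-polynomial rate for an existing model under adaptive linear information. Comparing noise paths that an algorithm cannot distinguish is a standard idea [6, 15], which we use in Appendix C.

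**Numerics for spiking neurons.** Dou, Chen, Lin and Xiao [5] bound the Euler–Maruyama error for integrate-and-fire networks that fire at a voltage threshold. Their firing rule differs from (1), and they analyse one scheme. We know of no earlier lower bounds of the present kind for spike times.

## 3 Event SDEs with non-commuting resets

### 3.1 Model definition

Between events, the state $y\in\mathbb R^m$ solves

$$dy_t=\mu(y_t)\,dt+\sigma(y_t)\,d\mathbf x_t,\tag{2}$$

where $\mathbf x$ is a rough path over a continuous path $x$ in $\mathbb R^d$. We write $x_{s,t}=x_t-x_s$. Let $\mathcal E$ be a real-valued event function with $\mathcal E(y_0)\ne0$, and put $\Sigma=\{\mathcal E=0\}$ and $\tau_0=0$. The event time $\tau_k$ is the first time after $\tau_{k-1}$ at which the solution reaches $\Sigma$. The state then jumps from $z_k=y_{\tau_k-}$ to $\mathcal T_k(z_k)$. Random thresholds are covered by conditioning on them.

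**Assumption 3.1.** The maps $\mu,\sigma,\mathcal E,\mathcal T_k$ are smooth. On $\Sigma$ we have $\nabla\mathcal E\,\sigma=0$, $\nabla\mathcal E\,\mu\ne0$ and $\mathcal E\circ\mathcal T_k\neq0$.

We thus keep the tangency and transversality conditions of [11]. We drop their Assumption 3.3, which requires $\nabla\mathcal T_k\,\sigma=\sigma\circ\mathcal T_k$ on $\Sigma$. Let $J_k$ be the Jacobian of the flow of (2) from $\tau_k$ to $\tau_{k+1}$ along $y$, and set

$$D_k=\nabla\mathcal T_k(z_k)\sigma(z_k)-\sigma(\mathcal T_k(z_k)),\qquad g_k=-\frac{\nabla\mathcal E(z_k)}{\nabla\mathcal E(z_k)\mu(z_k)},\qquad c_k=g_{k+1}J_kD_k .$$

The matrix $D_k$ is the commutation defect. The row vector $c_k$ measures its effect on the next event time.

**Definition 3.1.** The driver has *exponent* $H\in(0,1)$ if the following hold on each interval $[0,T]$.

1. For all $\gamma<H$ close to $H$, $\mathbf x$ is a weakly geometric $\gamma$-Hölder rough path.
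2. For each $\beta>H$ there is $L>0$ such that $\operatorname{osc}_I(w\cdot x)\ge L|w||I|^\beta$ for all subintervals $I$ and all $w\in\mathbb R^d$.

Fractional Brownian motion with Hurst index $H\in(1/4,1)$ almost surely has exponent $H$ (Appendix A). The case $H=1/2$ gives Stratonovich SDEs.

### 3.2 What replaces the gradient

Suppose that the solution from $y_0$ reaches its $n$-th event without exploding. Put $\delta_k(a)=\tau_k(y_0+a)-\tau_k(y_0)$.

**Theorem 3.1.** *Let Assumption 3.1 hold, let the driver have exponent $H$, and suppose $c_1,\dots,c_{n-1}\neq0$. Then, as $r\to0$,*

$$\sup_{|a|\le r}|\delta_n(a)|=r^{H^{n-1}+o(1)}.$$

*If also $D_n\ne0$, then for every $t>\tau_n$ before the next event or explosion,*

$$\sup_{|a|\le r}|y_t(y_0+a)-y_t(y_0)|=r^{H^{n}+o(1)}.$$

**Corollary 3.1.** *Under Assumption 3.1, suppose $\nabla\mathcal T_1\,\sigma\ne\sigma\circ\mathcal T_1$ at some point of $\Sigma$. For every driver of exponent $H$, there are a time $t$ and a non-empty open set on which $y_0\mapsto y_t$ is nowhere differentiable.*

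From now on we write $\varepsilon_k=\varepsilon^{2^{1-k}}$, so that $\varepsilon_1=\varepsilon$ and $\varepsilon_{k+1}=\sqrt{\varepsilon_k}$.

**Theorem 3.2.** *Let Assumption 3.1 hold, let the driver be a Brownian motion $B$, and suppose that $n$ events occur almost surely. As $\varepsilon\to0$, the maps $a\mapsto\delta_k(\varepsilon a)/\varepsilon_k$, $k\le n$, converge in law, locally uniformly and jointly with $B$, to*

$$\Delta_1(a)=g_1J_0a,\qquad \Delta_{k+1}(a)=c_k\,W^k(\Delta_k(a)).$$

*Here the $W^k$ are two-sided $d$-dimensional Brownian motions, independent of each other and of $B$.*

For the neuron (1) with hard reset, we have $\mathcal E(v,s)=s$, $D_k=(-\sigma,0)^\top$ and

$$c_k=\frac{\sigma}{\lambda(v_{\tau_{k+1}-})}\int_{\tau_k}^{\tau_{k+1}}\lambda'(v_t)e^{-\mu(t-\tau_k)}dt .$$

If $\lambda$ and $\lambda'$ are positive, the non-degeneracy conditions therefore hold along every trajectory.

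## 4 Simulating a stochastic spiking neuron

Throughout this section the model is (1) with hard reset $v\mapsto0$.

**Assumption 4.1.** The intensity $\lambda$ is smooth, $\lambda>0$ and $\lambda'>0$. The functions $\lambda,1/\lambda,\lambda',1/\lambda',|\lambda''|$ are bounded by $Ce^{C|v|}$.

This covers exponential, sigmoid and softplus intensities. Constants may depend on the model, but not on $n$. We do not optimise them.

### 4.1 Loss of precision

Let $G(s;x,\theta)$ be the next spike time of a neuron that is reset at time $s$, is driven by $x$ and has threshold $\theta$. Thus $\tau_{k+1}=G(\tau_k;B,\theta_{k+1})$. Define the *delayed train* by

$$\tau_1'=\tau_1+\varepsilon,\qquad \tau'_{k+1}=G(\tau'_k;B,\theta_{k+1}).$$

For later use, the next statement allows general thresholds.

**Theorem 4.1.** *Let $\theta_2,\dots,\theta_n$ be positive, i.i.d. and independent of $(B,\theta_1)$. Put $L=1+\mathbb E\theta_2+\mathbb E\log^+(1/\theta_2)$. For all $n\ge1$, $A\ge4$ and $\varepsilon>0$ with $\varepsilon_n\le A^{-124}$,*

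$$\mathbb P\left(A^{-24}\varepsilon_n\le|\tau'_n-\tau_n|\le A^{24}\varepsilon_n\right)\ge1-\frac{CL}{\log A}.$$

A delay $\varepsilon$ thus grows to a size independent of $\varepsilon$ within $\log_2\log(1/\varepsilon)+O(1)$ spikes.

### 4.2 Spike times

An *algorithm* is given all the thresholds and an independent random seed. It makes $M\ge1$ queries about $B$, each depending measurably on what it already knows, and then returns an answer. Its computations are free.

A *point query* returns a value $B_t$. A *linear query* returns $\int B_t\,\pi(dt)$ for a finite signed measure $\pi$ with compact support. Linear queries include point values, space-time Lévy areas, and Fourier or polynomial coefficients.

Let $M_{\rm pt}(n,\eta)$ and $M_{\rm lin}(n,\eta)$ be the least numbers of queries of each type with which some algorithm finds $\tau_n$ to within $\eta$ with probability at least $3/4$.

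**Theorem 4.2.** *There are $c,C,\eta_0>0$ such that, for all $n\ge1$ and $0<\eta\le\eta_0$,*

$$(c/\eta)^{2^{n-1}}\le M_{\rm pt}(n,\eta)\le(C/\eta)^{2^{n-1}}.$$

*Piecewise linear interpolation of $B$ on a uniform grid attains the upper bound. If $\lambda''(0)\ne0$, then also $M_{\rm lin}(n,\eta)\ge(c/\eta)^{2^{n-2}}$.*

**Remark 4.1.** The cost is doubly exponential in $n$ even at a fixed small accuracy. With the subtractive reset of [11], $C_n/\eta$ point queries suffice for each $n$ (Remark D.1).

### 4.3 Spike counts

Let $N_T$ be the number of spikes in $[0,T]$. Let $\mathrm{err}(M)$ be the infimum of $\mathbb P(Z\neq N_T)$ over the outputs $Z$ of algorithms making $M$ point queries.

**Theorem 4.3.** *Let $\alpha=0$ and $T>0$. As $M\to\infty$,*

$$\mathrm{err}(M)=(\log M)^{-(1+o(1))\log_2\log\log M}.$$

*If $\lambda''(0)\neq0$, the same holds for linear queries.*

The right-hand side decays more slowly than every power of $M$. Rounding the output shows that the same lower bound holds for $\mathbb E|Z-N_T|$. The rate arises because $M$ queries determine about $\log_2\log M$ spikes, and the error is essentially the probability of seeing more than that.

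**Remark 4.2.** These bounds concern the spike train determined by a given $B$ and given thresholds, which is the parameterisation used for gradients in [11]. They are relevant when $B$ is a frozen stimulus or is shared between runs. They do not obstruct sampling from the law of the train, and we make no claim about other representations of the firing noise, such as Poisson thinning.

## 5 Conclusion

The commutation hypothesis of [11] separates two very different regimes. When it holds, perturbations propagate linearly. When it fails non-degenerately, each event passes the perturbation through the driving path once more. For a single neuron, this makes the cost of strong simulation doubly exponential in the number of spikes.

We leave two questions open. For linear queries, our bounds on $\log M_{\rm lin}$ differ by a factor of about two. In networks some $c_k$ can vanish, and the exact exponents should then depend on the chains of spikes that carry the perturbation.

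## References

[1] K. Burdzy. Some path properties of iterated Brownian motion. *Seminar on Stochastic Processes 1992*, Birkhäuser, 1993.

[2] R. T. Q. Chen, B. Amos, M. Nickel. Learning neural event functions for ordinary differential equations. *ICLR*, 2021.

[3] L. Coutin, Z. Qian. Stochastic analysis, rough path analysis and fractional Brownian motions. *Probab. Theory Related Fields* 122, 2002.

[4] N. Curien, T. Konstantopoulos. Iterating Brownian motions, ad libitum. *J. Theoret. Probab.* 27, 2014.

[5] X. Dou, F. Chen, K. K. Lin, Z.-C. Xiao. Numerical analysis for leaky-integrate-fire networks under Euler–Maruyama. arXiv:2603.10854.

[6] S. Ellinger. The local coupling of noise technique and its application to lower error bounds for strong approximation of SDEs with irregular coefficients. arXiv:2505.00656.

[7] P. Friz, N. Victoir. *Multidimensional Stochastic Processes as Rough Paths*. Cambridge University Press, 2010.

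[8] M. Hairer, M. Hutzenthaler, A. Jentzen. Loss of regularity for Kolmogorov equations. *Ann. Probab.* 43, 2015.

[9] M. Hairer, N. Pillai. Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. *Ann. Probab.* 41, 2013.

[10] M. Hefter, A. Jentzen. On arbitrarily slow convergence rates for strong numerical approximations of Cox–Ingersoll–Ross processes and squared Bessel processes. arXiv:1702.08761.

[11] C. Holberg, C. Salvi. Exact gradients for stochastic spiking neural networks driven by rough signals. arXiv:2405.13587.

[12] A. Jentzen, T. Müller-Gronbach, L. Yaroslavtseva. On stochastic differential equations with arbitrary slow convergence rates for strong approximation. arXiv:1506.02828.

[13] A. Khan, C. D. Pahlajani. Fluctuation analysis for a randomly perturbed dynamical system with state-dependent impulse effects. arXiv:2605.11877.

[14] D. Monrad, H. Rootzén. Small values of Gaussian processes and functional laws of the iterated logarithm. *Probab. Theory Related Fields* 101, 1995.

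[15] J. Traub, G. Wasilkowski, H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[16] T. Wunderlich, C. Pehle. Event-based backpropagation can compute exact gradients for spiking neural networks. *Sci. Rep.* 11, 2021.

[17] L. Yaroslavtseva. On non-polynomial lower error bounds for adaptive strong approximation of SDEs. arXiv:1609.08073.

[18] *On scalar autonomous stochastic differential equations with arbitrarily slow convergence rates for adaptive strong approximation.* arXiv:2612.25913.

# Appendix

Appendix A proves the results of Section 3, and Appendix B proves Theorem 4.1. Appendix C shows that an algorithm cannot detect a small delay of the first spike. Appendix D uses the last two results to prove Theorems 4.2 and 4.3.

## A Proofs of Theorems 3.1 and 3.2

We first check Definition 3.1 for fractional Brownian motion. Property 1 is due to [3]; see also [7]. For property 2 we may take $\beta\le1$. The small ball bound $\mathbb P(\sup_{[0,1]}|B^H|\le r)\le\exp(-cr^{-1/H})$ for $r\le1$ [14] gives, for unit vectors $w$ and $|I|\le1$,

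$$\mathbb P\left(\operatorname{osc}_I(w\cdot x)\le|I|^\beta\right)\le\exp(-c|I|^{-(\beta-H)/H}).$$

Borel–Cantelli, applied to dyadic intervals of length $2^{-j}$ and a $4^{-j}$-net of directions, proves the property.

Our arguments are local, so we may cut off the coefficients away from the reference trajectory. We use the following standard facts [7, Chapters 10–12]. Equation (2) generates a flow of smooth diffeomorphisms with locally bounded spatial derivatives, and it obeys the ordinary chain rule. For smooth $F$ and times $s,t$ in either order, locally uniformly,

$$F(y_t)-F(y_s)=\nabla F(y_s)\sigma(y_s)x_{s,t}+O(|t-s|^{2\gamma\wedge1}).\tag{3}$$

**Lemma A.1.** *Let $\mathbf x$ be $\gamma$-Hölder and put $\kappa=\min\{\gamma(1+\gamma),1\}$. For small $a$, the functions $\delta_1,\dots,\delta_n$ are defined and continuous, and*

$$\delta_1(a)=g_1J_0a+O(|a|^{1+\gamma}),\qquad \delta_{k+1}(a)=c_k\,x_{\tau_k,\tau_k+\delta_k(a)}+O(|a|^{\kappa\gamma^{k-1}}).\tag{4}$$

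*For $t$ as in Theorem 3.1, with $J$ the Jacobian of the flow from $\tau_n$ to $t$,*

$$y_t(y_0+a)-y_t(y_0)=JD_n\,x_{\tau_n,\tau_n+\delta_n(a)}+O(|a|^{\kappa\gamma^{n-1}}).\tag{5}$$

*Proof. Step 1: crossing.* Write $\tau=\tau_k$ and $z=z_k$. Extend each inter-event branch slightly in both time directions by the flow. Let $\tilde y$ be a solution of (2) for which $\xi=\tilde y_\tau-z$ is small.

Put $b=\nabla\mathcal E\,\mu$. Since $\nabla\mathcal E(z)\ne0$ and $\nabla\mathcal E\,\sigma$ vanishes on $\Sigma$, we can write $\nabla\mathcal E\,\sigma=\mathcal E\chi$ near $z$ with $\chi$ smooth. Let $I_t=\int_\tau^t\chi(\tilde y)\,d\mathbf x=O(|t-\tau|^\gamma)$. The chain rule gives

$$e^{-I_t}\mathcal E(\tilde y_t)=\mathcal E(\tilde y_\tau)+\int_\tau^te^{-I_s}b(\tilde y_s)\,ds.\tag{6}$$

The right-hand side equals $\nabla\mathcal E(z)\xi+O(|\xi|^2)$ at $\tau$, and its derivative is $b(z)+O(|\xi|+|t-\tau|^\gamma)$. In a fixed neighbourhood of $\tau$ it therefore has exactly one zero $\tau+\delta$, and

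$$\delta=g_k\xi+O(|\xi|^{1+\gamma}).\tag{7}$$

On the earlier part of the reference branch, $\mathcal E$ is bounded away from zero. Hence a nearby branch has no earlier event.

*Step 2: reset.* Let $\tilde y^+$ solve (2) with $\tilde y^+_{\tau+\delta}=\mathcal T_k(\tilde y_{\tau+\delta})$. Then $\tilde y^+_\tau=\mathcal T_k(z)+O(|\xi|^\gamma)$. Expanding both sides of the defining identity about time $\tau$ by (3), we get

$$\tilde y^+_\tau-\mathcal T_k(z)=D_k\,x_{\tau,\tau+\delta}+O(|\xi|^{2\gamma\wedge1}).$$

*Step 3: iteration.* Let $\xi_k$ be the value of $\xi$ at the $k$-th event for the solution from $y_0+a$. Smoothness of the flow gives $\xi_1=J_0a+O(|a|^2)$ and

$$\xi_{k+1}=J_kD_k\,x_{\tau_k,\tau_k+\delta_k}+O(|\xi_k|^{2\gamma\wedge1}).$$

Thus $\xi_k=O(|a|^{\gamma^{k-1}})$. Inserting this in (7) proves (4), and flowing to time $t$ proves (5). Continuity follows by applying the same argument at nearby initial conditions. ∎

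**Lemma A.2.** *In the setting of Theorem 3.2, put $W^{k,\varepsilon}(s)=\varepsilon_k^{-1/2}B_{\tau_k,\tau_k+\varepsilon_ks}$, with $B=0$ at negative times. Then $(B,W^{1,\varepsilon},\dots,W^{n,\varepsilon})$ converges in law, locally uniformly, to $(B,W^1,\dots,W^n)$.*

*Proof.* We replace $\tau_k$ by a time that is known in advance. Define the stopping time $\rho_k=\inf\{t\ge\tau_{k-1}:|\mathcal E(y_t)|\le\varepsilon_k^{9/10}\}$ and the $\mathcal F_{\rho_k}$-measurable time

$$\hat\tau_k=\rho_k+\max\left\{\varepsilon_k^{19/20},\,|\mathcal E(y_{\rho_k})/b(y_{\rho_k})|\right\},$$

where the ratio is $0$ if $b$ vanishes. By (6) with $\gamma=2/5$, almost surely $\tau_k-\rho_k\asymp\varepsilon_k^{0.9}$ and $\hat\tau_k-\tau_k=O(\varepsilon_k^{1.26})$. Since $1.26\cdot\frac25>\frac12$, replacing $\tau_k$ by $\hat\tau_k$ changes $W^{k,\varepsilon}$ by $o(1)$ locally uniformly.

Fix $R$. For all sufficiently small $\varepsilon$ we have $\hat\tau_k-R\varepsilon_k>\rho_k$ surely. By the strong Markov property, each modified process is then a two-sided Brownian motion on $[-R,R]$. This gives tightness.

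Take compactly supported step functions $f_0,\dots,f_n$. For small $\varepsilon$, the process

$$F_t=f_0(t)+\sum_{k=1}^n\varepsilon_k^{-1/2}f_k\big((t-\hat\tau_k)/\varepsilon_k\big)$$

is predictable, and $\int|F|^2dt$ is bounded by a constant. The $n$ windows shrink to distinct points, so $\int|F|^2dt\to\sum_{k=0}^n\|f_k\|_2^2$ almost surely. The identity $\mathbb E\exp(\mathrm i\int F\,dB+\frac12\int|F|^2dt)=1$ now gives

$$\mathbb E\exp\Big(\mathrm i\int F\,dB\Big)\to\exp\Big(-\frac12\sum_{k=0}^n\|f_k\|_2^2\Big),$$

which identifies the limit. ∎

*Proof of Theorem 3.1.* Let $m_k(r)=\sup_{|a|\le r}|\delta_k(a)|$. Since $g_1J_0\ne0$, we have $m_1(r)\asymp r$. Suppose $m_k(r)=r^{H^{k-1}+o(1)}$.

By continuity, $\delta_k$ maps the ball of radius $r$ onto an interval that contains $0$ and has length between $m_k(r)$ and $2m_k(r)$. By Definition 3.1, the supremum of the main term in (4) is therefore $m_k(r)^{H+o(1)}=r^{H^k+o(1)}$. For $\gamma$ close to $H$ we have $\kappa\gamma^{k-1}>H^k$, so the remainder is negligible. This completes the induction. The same argument applies to (5), because $JD_n\neq0$. ∎

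*Proof of Corollary 3.1.* Let $z\in\Sigma$ have non-zero defect. For small $\tau>0$, take the solution of (2) that equals $z$ at time $\tau$. By (6) it does not meet $\Sigma$ on $[0,\tau)$, so its first event has $D_1\neq0$. Fix $t$ slightly larger than $\tau$. For all nearby initial conditions, there is exactly one event in $[0,t]$, it precedes $t$, and $D_1\neq0$. Apply Theorem 3.1 with $n=1$. ∎

*Proof of Theorem 3.2.* Put $X_k^\varepsilon(a)=\delta_k(\varepsilon a)/\varepsilon_k$. Choose $\gamma<1/2$ such that $\kappa\gamma^{k-1}>2^{-k}$ for all $k\le n$. By (4), almost surely and locally uniformly,

$$X_1^\varepsilon(a)=g_1J_0a+o(1),\qquad X^\varepsilon_{k+1}(a)=c_kW^{k,\varepsilon}(X_k^\varepsilon(a))+o(1).$$

The coefficients are fixed measurable functions of $B$. Approximating them in probability by continuous functions shows that they can be included in the joint convergence of Lemma A.2. Composition is continuous for locally uniform convergence, so the theorem follows by induction. ∎

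## B Proof of Theorem 4.1

For a continuous driver $x$, the potential started from $0$ at time $s$, with no further resets, is

$$v^s_t=i(1-e^{-\mu(t-s)})+\sigma e^{-\mu(t-s)}x_{s,t}+\sigma\mu\int_s^te^{-\mu(t-r)}x_{r,t}\,dr.\tag{8}$$

Its *hazard* $\int_s^t\lambda(v_r^s)\,dr$ reaches $\theta$ at $t=G(s;x,\theta)$. Let $\|x\|_I$ be the supremum of $|x_{r,t}|/|t-r|^{2/5}$ over $r,t\in I$ with $0<|t-r|\le1$. By (8) and (1),

$$\sup_{[s,u]}|v^s|+\|v^s\|_{[s,u]}\le C(1+\|x\|_{[s,u]}).\tag{9}$$

**Lemma B.1.** *Let $s,\hat s\in[0,u]$ and $Y\ge1+(u-s)+\|x\|_{[s,u]}$. Let $\hat x$ be continuous with $|x-\hat x|\le1$ on $[s,u]$. Suppose that*

$$\Delta:=|s-\hat s|+\max_{r\in[s\wedge\hat s,\,s\vee\hat s]}|\hat x_r-x_s|+\int_s^u|x-\hat x|\,dr\le1 .$$

*Then $|G(s;x,\theta)\wedge u-G(\hat s;\hat x,\theta)\wedge u|\le e^{CY}\Delta$.*

*Proof.* Subtract $x_s$ from both drivers. By (8), the two potentials differ by at most $\sigma|x_t-\hat x_t|+C\Delta$ for $t\in[s\vee\hat s,u]$. Both are bounded by $CY$ up to time $u$. Extend the hazards by zero before their starting times. They then differ by at most $e^{CY}\Delta$ on $[0,u]$. The first has slope at least $e^{-CY}$ on $[s,u]$, and $\hat s\ge s-\Delta$. The claim follows. ∎

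For a Brownian motion $x$ and an independent threshold $\theta$, define

$$\ell=G(0;x,\theta),\qquad Y=3+\ell+\|x\|_{[0,\ell+2]}+\log^+(1/\theta),\qquad K=e^{C_0Y},\tag{10}$$

where $C_0$ is a large constant.

Consider two neurons started at times $0$ and $\delta$, with the same $x$ and $\theta$. Let $S^+=\ell\wedge G(\delta;x,\theta)$ and $\delta^+=|G(\delta;x,\theta)-\ell|$. Define the *predicted gap* $d^+$ as the hazard that the slower neuron still lacks at time $S^+$, divided by its intensity at that time. In a tie, $d^+=0$. Unlike $\delta^+$, the predicted gap is known at time $S^+$.

**Lemma B.2.** *We have $\mathbb EY\le C(1+\mathbb E\theta+\mathbb E\log^+(1/\theta))$. If $C_0$ is large enough, then $1/K\le\ell\le K-2$ and $\lambda(v^0_\ell)\le K$. Moreover, for $0<\delta\le1/K$ we have $S^+>\delta$ and*

$$|x_\delta|/K-K\delta\le\delta^+\le K(|x_\delta|+\delta),\qquad|d^+-\delta^+|\le K(\delta^+)^{7/5}.\tag{11}$$

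*Proof.* Split the Ornstein–Uhlenbeck process $v^0$ into cycles that go from $0$ to $1$ and back to $0$. They are i.i.d., have finite mean duration and carry positive hazard. The mean number of cycles needed to accumulate hazard $\theta$ is at most $C(1+\theta)$. Wald's identity gives $\mathbb E\ell\le C(1+\mathbb E\theta)$. Next,

$$\|x\|_{[0,\ell+2]}\le\sum_{j\ge0}\mathbf 1_{\{\ell\ge j\}}\|x\|_{[j,j+3]},$$

and the two factors in each term are independent. This bounds $\mathbb EY$.

In the rest of the proof, $C$ does not depend on $C_0$. By (9), the functions in Assumption 4.1 are at most $e^{CY}$ on an interval containing the values of both potentials up to time $\ell+2$. In particular, $\ell\ge e^{-CY}$, since $\theta\ge e^{-Y}$. Lemma B.1 with $u=\ell+2$ shows that $\delta$ and $\delta^+$ are at most $\min\{1,\ell/4\}$ when $C_0$ is large.

For $t\ge\delta$ we have $v^0_t-v^\delta_t=e^{-\mu(t-\delta)}v^0_\delta$, where $v^0_\delta=\sigma x_\delta+O(Y\delta)$. By the mean value theorem, the difference of the hazards at $S^+$ is

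$$V=\int_0^\delta\lambda(v^0_t)\,dt+Q\,v^0_\delta,\qquad e^{-CY}\le Q\le e^{CY}.$$

The lower bound on $Q$ uses $\lambda'>0$ and $S^+-\delta\ge\ell/2$.

If $w$ is the potential of the slower neuron, then also $|V|=\int_{S^+}^{S^++\delta^+}\lambda(w_t)\,dt$. Comparing the two expressions gives the first part of (11). The second follows from $d^+=|V|/\lambda(w_{S^+})$ and the Hölder bound in (9). ∎

*Proof of Theorem 4.1. Step 1: a good event.* Put $S_k=\tau_k\wedge\tau_k'$ and, in this proof, $\delta_k=|\tau_k-\tau'_k|$. Let $d_1=\varepsilon$. For $k\ge2$, let $d_k$ be the predicted gap at $S_k$ if both trains have fired $k-1$ times by then, and let $d_k=0$ otherwise.

In the filtration generated by $B$ and $\theta_1,\dots,\theta_k$, the time $S_k$ is a stopping time at which $d_k$ is known. Hence $x^k=B_{S_k,S_k+\cdot}$ is a Brownian motion independent of $(d_k,\theta_{k+1})$. Let $K_k$ be the variable (10) for $(x^k,\theta_{k+1})$. Let $\zeta_k=x^k_{d_k}/\sqrt{d_k}$, which is standard normal given $d_k>0$. Set $\zeta_k=1$ if $d_k=0$.

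Put $A_k=A^{n-k+1}$, so that earlier steps are allowed larger fluctuations. We work on the event

$$K_k\le A_k,\qquad 1/A_k\le|\zeta_k|\le A_k\qquad(1\le k<n).$$

The $K_k$ have a common law. By Lemma B.2, the complement has probability at most

$$\sum_{j\ge1}\left(\mathbb P(\log K_1>j\log A)+2A^{-j}\right)\le CL/\log A.$$

*Step 2: one spike.* Suppose that

$$0<\delta_k\le A_k^{-100},\qquad|d_k-\delta_k|\le A_k^2\delta_k^{7/5}.\tag{12}$$

Then $d_k/\delta_k\in[1/2,2]$, and

$$|x^k_{\delta_k}-x^k_{d_k}|\le A_k(A_k^2\delta_k^{7/5})^{2/5}\le A_k^2\delta_k^{14/25}\le A_k^{-4}\sqrt{\delta_k}.$$

It follows that $\sqrt{\delta_k}/(2A_k)\le|x^k_{\delta_k}|\le2A_k\sqrt{\delta_k}$. Now (11) gives

$$A_k^{-3}\sqrt{\delta_k}\le\delta_{k+1}\le A_k^3\sqrt{\delta_k}.\tag{13}$$

It also gives the second condition in (12) at $k+1$, because $A_k\le A_{k+1}^2$.

*Step 3: induction.* We show, together with that second condition, that

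$$|\log(\delta_k/\varepsilon_k)|\le12(n-k+2)\log A.\tag{14}$$

Both statements hold at $k=1$. Assume them at some $k<n$ and write $j=n-k\ge1$. Since $\varepsilon_k=\varepsilon_n^{2^j}$ and $2^j\ge j+1$,

$$0<\delta_k\le A^{-124(j+1)+12(j+2)}\le A_k^{-100}.$$

So (12) holds. By (13),

$$|\log(\delta_{k+1}/\varepsilon_{k+1})|\le\big(6(j+2)+3(j+1)\big)\log A\le12(j+1)\log A.$$

This completes the induction. At $k=n$, (14) is the assertion of the theorem. ∎

## C Hiding a delay from an algorithm

Let $j=1$ for point queries. Let $j=2$ for linear queries, and in that case assume $\lambda''(0)\neq0$. We write $\tau$ and $\tau'$ for the whole original and delayed trains.

**Lemma C.1.** *For each $T>0$ there is $C$ with the following property. Let $0<p\le1/2$ and $0<\varepsilon\le p^C/M^j$. For the output $Z$ of any algorithm with $M$ queries, and any Borel set $\mathcal B$,*

$$\mathbb P\big(\tau_1\le T,\ (Z,\tau')\in\mathcal B\big)\le2\,\mathbb P\big((Z,\tau)\in\mathcal B\big)+p.$$

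*Proof.* Write $v=v^0$ and $R=p^{-C_1}$. We take $C_1$ large enough that $R$ exceeds $100/p$ and all fixed constants depending on $T$ and the model. Let $\Omega$ be the event that

- $v$ has $2/5$-Hölder constant at most $R$ on $[0,T+1]$, and
- the five functions in Assumption 4.1 are at most $R$ within distance $1$ of $v([0,T+1])$.

This event depends only on $B$. Gaussian tail bounds give $\mathbb P(\Omega)\ge1-p/2$ for large $C_1$. Set $t_0=R^{-40}$ and $\rho=R^{-60}$, and assume $\varepsilon\le R^{-162}/M^j$.

*Step 1: an unobserved Gaussian coordinate.* The *transcript* consists of the thresholds, the seed and the answers to the queries. In Steps 4 and 5 we choose, measurably from the transcript, a continuous piecewise smooth function $\varphi$ that is annihilated by every query made. It will satisfy $\varphi_0=0$, $\operatorname{supp}\dot\varphi\subset[0,t_0]$ and $\|\dot\varphi\|_2=1$.

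Given the transcript, $B$ has the same Gaussian law as if those queries had been fixed in advance. This follows by conditioning on one answer at a time [15]. Hence $\xi=\int\dot\varphi\,dB$ is standard normal and independent of the $\sigma$-field $\mathcal G$ generated by the transcript and $B-\xi\varphi$.

The paths $B^z=B+(z-\xi)\varphi$ are $\mathcal G$-measurable. Their potentials without resets are

$$U^z=v+(z-\xi)\psi,\qquad\psi_t=\sigma\int_0^te^{-\mu(t-s)}\dot\varphi_s\,ds,\qquad\|\psi\|_\infty\le\sigma\sqrt{t_0}\le R^{-19}.$$

Let $f(z)$ be the first spike time for $B^z$. Then $f(\xi)=\tau_1$, and the implicit function theorem gives

$$f'(z)=-\frac{w(z)}{\lambda(U^z_{f(z)})},\qquad w(z)=\int_0^{f(z)}\lambda'(U^z_t)\psi_t\,dt.\tag{15}$$

*Step 2: a change of variables.* Call $z$ *good* if $|z|\le1/\rho$, if $|f'(z)|\ge4\varepsilon/\rho$, and if throughout $[z-\rho,z+\rho]$ we have $f>t_0$ and $f'/f'(z)\in[3/4,5/4]$.

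For good $z$, that interval contains a unique point $\Theta(z)$ with $f(\Theta(z))=f(z)+\varepsilon$, and $|\Theta(z)-z|\le\rho/3$. The map $\Theta$ is injective. Indeed, two good points with the same image are within $\rho$ of each other and have the same value of $f$, so they coincide.

Locally, $\Theta$ is the restriction of a $C^1$ map whose derivative at good points is $f'(z)/f'(\Theta(z))\ge4/5$. The Gaussian density at $\Theta(z)$ is at least $e^{-1/3-1/18}>2/3$ times its value at $z$. Hence the standard Gaussian measure $\nu$ satisfies $\nu(E)\le2\nu(\Theta(E))$ for every Borel set $E$ of good points.

All the $B^z$ have the same increments after $t_0$. So the train whose first spike is placed at $t>t_0$ is a $\mathcal G$-measurable function of $t$. Let $\Gamma$ be the set of $t>t_0$ for which the pair formed by $Z$ and this train lies in $\mathcal B$. Since $Z$ is also $\mathcal G$-measurable,

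$$\mathbb P(\xi\text{ good},\ f(\xi)+\varepsilon\in\Gamma\mid\mathcal G)\le2\,\mathbb P(f(\xi)\in\Gamma\mid\mathcal G).$$

It remains to prove that $\mathbb P(\tau_1\le T,\ \xi\text{ not good})\le p$.

*Step 3: reduction to $w$.* Given $B$, the density of $\tau_1$ is at most $\lambda(v_t)$. Therefore the event

$$\Omega'=\Omega\cap\{2t_0<\tau_1\le T,\ |\xi|\le R\}$$

covers $\{\tau_1\le T\}$ up to probability $p/2+2/R$.

On $\Omega'$, for $|z-\xi|\le\rho$, (15) gives $|f(z)-\tau_1|\le R^3\rho\|\psi\|_\infty\le\rho$. Thus $f(z)>t_0$. The denominator in (15) changes by a relative amount at most $2R^3\rho^{2/5}\le1/R$. So $\xi$ is good provided that

$$|w(\xi)|\ge R^{-100}/M^j,\qquad|w(z)-w(\xi)|\le|w(\xi)|/10\quad\text{for }|z-\xi|\le\rho.\tag{16}$$

We show that (16) holds on $\Omega'$ except with probability $4/R$, which will finish the proof.

*Step 4: point queries.* Divide $[0,t_0]$ into $2M$ equal cells, and take the first $M$ cells that have no query in their interior. Let $\varphi$ consist of identical positive symmetric tents on these cells. After normalisation,

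$$\|\varphi\|_\infty=\sqrt{t_0/8}\,/M,\qquad\int\varphi=t_0\|\varphi\|_\infty/4,\qquad\|\psi\|_\infty\le\sigma\|\varphi\|_\infty.$$

Integration by parts and Fubini's theorem give

$$w(\xi)=\sigma\int_0^{t_0}q_s\varphi_s\,ds,\qquad q_s=\lambda'(v_s)-\mu\int_s^{\tau_1}e^{-\mu(t-s)}\lambda'(v_t)\,dt.\tag{17}$$

For fixed $B\in\Omega$, the number $q_0$ is a function of $\tau_1\in[0,T]$ with derivative at most $-R^{-3}$. The conditional density of $\tau_1$ there is at most $R$. Hence $|q_0|>2R^{-5}$ except with probability $4/R$.

On $[0,t_0]$ we have $|q_s-q_0|\le R^3t_0^{2/5}\le R^{-5}$. So $q$ has constant sign there and $|q|\ge R^{-5}$. Consequently,

$$|w(\xi)|\ge R^{-47}\|\varphi\|_\infty\ge R^{-68}/M.$$

Finally, the definition of $w$ and the bound $|f(z)-\tau_1|\le\rho$ give $|w(z)-w(\xi)|\le R^3\rho\|\varphi\|_\infty$. This proves (16).

*Step 5: linear queries.* Consider the continuous functions $\psi$ that vanish outside $(0,t_0)$ and are affine on each of $M+2$ equal cells. They form a space of dimension $M+1$. We can therefore choose $\psi\neq0$ such that the function $\varphi$ defined by $\dot\varphi=(\dot\psi+\mu\psi)/\sigma$ is annihilated by all the queries. Normalise it. The inequality $\|\dot\psi\|_2\le\sqrt{12}\,(M+2)\|\psi\|_2/t_0$ gives $\|\psi\|_2\ge R^{-42}/M$.

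When $f(z)>t_0$, we have $w(z)=\tilde w(z):=\int_0^{t_0}\lambda'(U^z_t)\psi_t\,dt$. On $\Omega'$ we have $|U^z_t|\le1/R$ for $t\le t_0$ and $|z|\le R+1$. Since $\lambda''(0)\ne0$, it follows that $\tilde w'$ has constant sign on $[-R-1,R+1]$, with

$$R^{-1}\|\psi\|_2^2\le|\tilde w'|\le R\|\psi\|_2^2.$$

This property of $\tilde w$ is $\mathcal G$-measurable. When it holds, the set of $z\in[-R,R]$ with $|\tilde w(z)|\le R^{-2}\|\psi\|_2^2$ has length at most $2/R$. So $\xi$ falls in that set with conditional probability at most $2/R$. Otherwise $|w(\xi)|\ge R^{-2}\|\psi\|_2^2\ge R^{-86}/M^2$, while $|w(z)-w(\xi)|\le R\rho\|\psi\|_2^2$. This proves (16). ∎

## D Proofs of Theorems 4.2 and 4.3

Let $B^h$ be the piecewise linear interpolation of $B$ with mesh $h$. Define $\tau^h_0=0$ and $\tau^h_{k+1}=G(\tau^h_k;B^h,\theta_{k+1})$.

*Proof of Theorem 4.2. Step 1: the lower bounds.* Take $p=1/20$ and choose $T$ with $\mathbb P(\tau_1>T)\le p$. Choose $A$ so that the exceptional probability in Theorem 4.1 is at most $p$. For $\eta\le A^{-148}/3$, define $\varepsilon$ by $\varepsilon_n=3A^{24}\eta$. Then $|\tau_n-\tau'_n|\ge3\eta$ with probability at least $1-p$.

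Suppose that $M^j\le p^C/\varepsilon$ and $\mathbb P(|Z-\tau_n|>\eta)\le1/4$. Lemma C.1 gives $\mathbb P(|Z-\tau_n'|>\eta)\le1/2+2p$. Hence $|\tau_n-\tau'_n|\le2\eta$ with probability at least $3/20$, a contradiction. Therefore

$$M^j>p^C(3A^{24}\eta)^{-2^{n-1}}\ge(c/\eta)^{2^{n-1}},\qquad c=p^C/(3A^{24}).$$

*Step 2: the first spike of the scheme.* We claim that $\tau_1^h-\tau_1=O_{\mathbb P}(h)$ as $h\to0$. Lemma B.1 gives $\tau_1^h\to\tau_1$ almost surely. The process $\beta=B-B^h$ consists of independent Brownian bridges and is independent of $(B^h,\theta_1)$. Let $v$ and $\hat v$ be the potentials without resets for $B$ and $B^h$. Taylor's formula gives

$$\int_0^{\tau^h_1}\lambda(v_t)\,dt-\theta_1=\sigma\int_0^{\tau_1^h}\hat q_t\beta_t\,dt+O_{\mathbb P}(1)\int_0^{\tau_1^h}\beta_t^2\,dt,$$

where $\hat q$ is defined as in (17), using $\hat v$ and $\tau_1^h$. Given $(B^h,\theta_1)$, the first integral on the right is centred, with variance at most $\|\hat q\|_\infty^2(\tau_1^h/h+1)h^3$. The second has conditional mean at most $\tau_1^hh$. The left-hand side equals $\int_{\tau_1}^{\tau_1^h}\lambda(v_t)\,dt$, and $\lambda(v_{\tau_1})>0$. This proves the claim.

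*Step 3: the later spikes.* Let $A$ now be a large constant, and put $A_k=A^{n-k+1}$. Define

$$h=(\eta A^{-60})^{2^{n-1}},\qquad r_1=Ah,\qquad r_{k+1}=A_k^7\sqrt{r_k}.$$

Induction, as for (14), gives

$$h\le r_k\le h^{2^{1-k}}A^{28(n-k+2)}\le\eta A_k^{-4}\qquad(1\le k\le n).$$

Let $K_k$ be the variable (10) for $(B_{\tau_k,\tau_k+\cdot},\theta_{k+1})$. Let $\omega(t,r)=\max_{|u-t|\le r}|B_{t,u}|$. Consider the events

- (a) $|\tau_1^h-\tau_1|\le r_1$, $\tau_n\le An$, and $|B-B^h|\le1$ on $[0,An+2]$;
- (b) $K_k\le A_k$ for $0\le k<n$;
- (c) $\int_{\tau_k+h}^{\tau_k+A_k}\omega(t,h)\,dt\le A_k^2\sqrt h$ for $1\le k<n$;
- (d) $\omega(\tau_k,2r_k)\le A_k^5\sqrt{r_k}$ for $1\le k<n$.

Their intersection has probability tending to one as $A\to\infty$, uniformly in $n$ and $\eta\le1$. For (a), use Step 2, the bound $\mathbb E\tau_n\le Cn$, and the fact that each bridge exceeds $1$ in modulus with probability at most $2e^{-2/h}$, where $h\le A^{-60n}$. For (b), sum the tails as in Appendix B. In (c), the strong Markov property bounds the mean of the integral by $CA_k\sqrt h$, so Markov's inequality applies.

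For (d), condition on $B$ and $\theta_1,\dots,\theta_{k-1}$. The density of $\tau_k$ is then at most the current intensity. By Lemma B.2,

$$\mathbb E\big[\omega(\tau_k,2r_k);\,K_{k-1}\le A_{k-1}\big]\le A_{k-1}\int_{1/A_{k-1}}^{A_{k-1}}\mathbb E\,\omega(\tau_{k-1}+t,2r_k)\,dt\le CA_k^4\sqrt{r_k}.$$

Here $2r_k\le1/A_{k-1}$, so all the increments involved come after $\tau_{k-1}$. Markov's inequality gives failure probabilities $C/A_k$, whose sum is $O(1/A)$.

On these events, suppose that $|\tau_k^h-\tau_k|\le r_k$. Apply Lemma B.1 to $B$ and $B^h$, with $s=\tau_k$, $\hat s=\tau_k^h$ and $u=\tau_{k+1}+2$. Since $|B_t-B^h_t|\le\omega(t,h)$,

$$\Delta\le r_k+\omega(\tau_k,2r_k)+h+A_k^2\sqrt h\le A_k^6\sqrt{r_k}\le1.$$

The constant in the lemma is at most $K_k\le A_k$. Hence $|\tau^h_{k+1}\wedge u-\tau_{k+1}|\le r_{k+1}<1$, so the truncation at $u$ is inactive. By induction, $|\tau_n^h-\tau_n|\le\eta$. Only the grid values up to time $An+2$ are needed, and there are at most $(An+3)/h\le(A^{62}/\eta)^{2^{n-1}}$ of them. ∎

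**Remark D.1.** With the reset $v\mapsto v-v_*$, the spike times solve the system

$$\int_{t_{k-1}}^{t_k}\lambda\Big(v^0_t-v_*\sum_{1\le l<k}e^{-\mu(t-t_l)}\Big)dt=\theta_k,\qquad k\le n,$$

where $t_0=0$. This system is $C^1$ in $(t_1,\dots,t_n)$, with an invertible triangular Jacobian. The spike times for $B^h$ converge to those for $B$. By the calculation in Step 2, they solve the system up to a residual $O_{\mathbb P}(h)$. Their error is therefore $O_{\mathbb P}(h)$ for each fixed $n$.

*Proof of Theorem 4.3. Step 1: the lower bound.* Put $\varepsilon=M^{-3}$, and let $n$ be the largest integer with $\varepsilon_n\le e^{-n}$. Then $n\sim\log_2\log M$ and $\varepsilon_n>e^{-2n-2}$. Let $N_T'$ count the spikes of the delayed train in $[0,T]$.

Set $b=\lambda(0)T/16$, and let $F$ be the event that $\theta_2,\dots,\theta_n\in[b/n,2b/n]$. Since $\alpha=0$, we have $\mathbb P(F)\ge(b/(2n))^n$ for large $n$. Given $F$, Theorem 4.1 applies with $L=O(\log n)$. Taking $A$ to be a large fixed power of $n$, we obtain

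$$\mathbb P\left(|\tau_n-\tau_n'|\ge e^{-3n}\mid F\right)\ge3/4.$$

After a reset, the intensity stays above $\lambda(0)/2$ for a time $T/(4n)$, except with probability $O(e^{-cn})$. Hence $\mathbb P(\tau_n-\tau_1\le T/4\mid F)\to1$. Writing $S_n=\tau_n\wedge\tau'_n$, we conclude that

$$\mathbb P\left(S_n-\tau_1\le T/4,\ |\tau_n-\tau_n'|\ge e^{-3n}\right)\ge\mathbb P(F)/2.$$

By the strong Markov property, the pair $(S_n-\tau_1,|\tau_n-\tau_n'|)$ is independent of $\tau_1$. The density of $\tau_1$ is $\mathbb E[\lambda(v^0_t)\exp(-\int_0^t\lambda(v^0_r)\,dr)]$, which is continuous and positive on $[T/2,T]$. Therefore

$$\mathbb P(N_T\neq N_T')\ge\mathbb P(S_n\le T<\tau_n\vee\tau_n')\ge ce^{-3n}\,\mathbb P(F)\ge e^{-(1+o(1))n\log n}.$$

The event $N_T\ne N_T'$ implies $\tau_1\le T$. For either type of query, Lemma C.1 with $p=M^{-1/C}$ gives

$$\mathbb P(N_T\neq N'_T)\le3\,\mathbb P(Z\ne N_T)+M^{-1/C}.$$

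The last term is negligible. Since $n\log n\sim\log\log M\cdot\log_2\log\log M$, the lower bound follows.

*Step 2: the upper bound.* Now put $n=\log_2\log M$, $u=T+1$ and $h=u/M$. The algorithm returns the number of $k\ge1$ with $\tau_k^h\le T$. Fix $\epsilon\in(0,1)$, choose $\gamma\in(2/5,1/2)$ with $2\gamma^{1-\epsilon}>1$, and let $n'=\lceil(1-\epsilon)n\rceil$.

Except with probability $O(e^{-cn^2})$, the $\gamma$-Hölder constant of $B$ on $[0,u]$ is at most $n$. On this event, Lemma B.1 shows that the errors $E_k=|\tau_k\wedge u-\tau_k^h\wedge u|$ satisfy

$$E_{k+1}\le e^{Cn}(E_k+h)^\gamma.$$

(If $\Delta>1$ in that lemma, the bound follows from $E_{k+1}\le u$.) Starting from $E_0=0$, induction gives

$$\max_{k\le n'}E_k\le\eta:=e^{C'n}h^{\gamma^{n'}}.$$

Since $\gamma^{n'}\log M\ge\gamma(2\gamma^{1-\epsilon})^n$, we have $\eta=o(e^{-n^2})$. The count is therefore correct unless $\tau_{n'}\le u$ or some spike lies within $\eta$ of $T$.

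The inter-spike intervals are i.i.d., with density at most $\mathbb E\lambda(v^0_t)\le C$ on $[0,u]$. So the density of $\tau_k$ on $[0,u]$ is at most $C^kt^{k-1}/(k-1)!$, and these bounds have a bounded sum. It follows that

$$\mathrm{err}(M)\le\frac{(Cu)^{n'}}{n'!}+O(\eta)+O(e^{-cn^2})=e^{-(1-\epsilon+o(1))n\log n}.$$

Letting $\epsilon\to0$ proves the upper bound. Point queries are linear queries, so it holds in both models. ∎
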